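# Normalizing Singular Data on Manifolds: The Sharp Hölder Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow models on manifolds rest on Moser's theorem, which concerns smooth positive densities, yet they are applied to data that concentrate on curves and fractal sets. We determine how regular an invertible normalizing map can be for such data. Let $\mu$ be a probability measure on a closed connected Riemannian manifold of dimension $n\ge2$. Suppose that $\mu$ dominates a positive multiple of the volume and has Frostman dimension $a>0$. We prove that for every $\alpha<a/n$, some $\alpha$-Hölder homeomorphism with Hölder inverse pushes $\mu$ exactly to the uniform distribution. For $\alpha>a/n$, no $\alpha$-Hölder map does so, invertible or not. On flat tori, the bound $\mu(B(x,r))\le Cr^a$ gives the exponent $a/n$ itself, up to logarithmic factors. The domination hypothesis cannot be weakened to full support. The maps are built from one-dimensional Moser flows along translates of a random curve.

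## 1 Introduction

Moser Flow (Rozen et al., 2021) writes a model density as a prior minus the divergence of a flux, and obtains an invertible generator from the construction of Moser (1965). Its universality theorem approximates continuous positive densities. The data that motivate it are much rougher: earthquakes and volcanoes, for instance, cluster along plate boundaries. As a model approaches a singular target, the derivatives of its normalizing map, which sends data to the prior, must blow up. Universality does not say whether any regularity can survive.

The classical results leave a large gap. Oxtoby and Ulam (1941) normalize nonatomic measures of full support by homeomorphisms, without a modulus of continuity. Rivière and Ye (1996) obtain Hölder homeomorphisms for densities bounded above and below. For a measure that charges a curve, optimal transport and triangular rearrangement may fail to give a map at all.

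We show that, for measures dominating a multiple of the volume, the only obstruction at the level of Hölder exponents is a volume count. A ball of mass $r^a$ must be sent to a set of diameter at least of order $r^{a/n}$. This exponent can be approached by homeomorphisms, for each such measure with $a>0$ and on each closed connected manifold of dimension $n\ge2$ (Theorem 3). Under these hypotheses, invertibility therefore costs nothing in the exponent. On flat tori only logarithms are lost (Theorem 2). Without domination we still obtain maps of the same regularity, but injectivity can become impossible (Proposition 1).

The proof uses the freedom that Moser Flow leaves in the choice of flux. We direct the flux along translates of a rough random curve, so that neighboring leaves carry almost the same mass. A feedback rule removes the remaining discrepancy at every scale while reweighting the measure by a bounded factor (Theorem 1). Applying this once per coordinate divides the required expansion equally among the $n$ directions.

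## 2 Preliminaries

**Manifolds and measures.** Throughout, $\mathcal M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge2$. On flat spaces the volume is written $\lambda$, and $\mathbb T=\mathbb R/\mathbb Z$. The *Frostman dimension* $\dim\mu\in[0,n]$ of a nonzero finite measure is the supremum of the $a$ for which some $C_0$ satisfies
$$\mu(B(x,r))\le C_0r^a\quad\text{for all }x,r. \tag{1}$$
We use three conditions involving lower bounds.

- A measure is *comparable to volume* if it has a density bounded above and away from zero.
- It *has a floor* if it dominates $\varepsilon\,\mathrm{vol}$ for some $\varepsilon>0$. This is the constraint that Rozen et al. place on their model.
- It is *thick* if it dominates $g\,\mathrm{vol}$, where $g>0$ and $\int g^{-\kappa}<\infty$ for some $\kappa>0$.

Suppose a homeomorphism $\Psi$ has a Jacobian $J>0$, meaning that $\mathrm{vol}(\Psi E)=\int_EJ$, and that $J\in L^q$ for some $q>1$. Then $\Psi$ preserves thickness. Indeed, it pushes $g$ to $g'=(g/J)\circ\Psi^{-1}$, and $\int g'^{-\kappa'}=\int g^{-\kappa'}J^{1+\kappa'}$ is finite for small $\kappa'$ by Hölder's inequality.

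**Normalizing maps.** The prior $\nu$ is a probability measure comparable to volume. A map $\Psi$ *normalizes* $\mu$ if $\Psi_*\mu=\nu$. When $\Psi$ is invertible, $\Psi^{-1}$ is the generator. We call $\Psi$ *bi-Hölder* if both maps are Hölder with some positive exponents. If $\Psi$ is $\alpha$-Hölder and normalizes $\mu$, then
$$\mu(B(x,r))\le\nu\big(B(\Psi x,Cr^\alpha)\big)\le C'r^{n\alpha},\qquad\text{so}\qquad \alpha\le\frac{\dim\mu}{n}. \tag{2}$$
Similarly, if $\Psi^{-1}$ is $\beta$-Hölder, then $\dim\Psi_*\mu\ge\beta\dim\mu$.

**Boxes.** Let $Y=\mathbb T^{n-1}$ and $\mathcal C=Y\times[0,1]$, with points $(y,t)$. Given exponents $0<h\le h_1,\dots,h_{n-1}\le1$, put
$$d_Y=\max_l|y_l-y_l'|^{h_l},\qquad d=\max(d_Y,|t-t'|^h),\qquad D=\sum_l1/h_l .$$
For $\rho\le1$, a *$\rho$-box* is a product of intervals of lengths $\rho^{1/h_l}$ and $\rho^{1/h}$. Its projection to $Y$ has volume $\rho^D$.

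Let $\ell(\rho)=\log(e/\rho)$. We write $X\lessapprox X'$ if $X\le C\ell(\rho)^AX'$, with $C,A$ independent of $\rho$ and of the location. A map is *almost Lipschitz* if points at distance at most $\rho$ have images at distance $\lessapprox\rho$. This class is closed under composition. A measure $\sigma$ on $\mathcal C$ is *admissible* if $\sigma(Q)\lessapprox\rho^{D+1}$ for every $\rho$-box $Q$. For a function $V(y,t)$ and an interval $I$, we write $V(y,I)$ for its increment over $I$.

## 3 Moser flow along a random curve

### 3.1 Solving the normalizing equation on leaves

Suppose $U(y,\cdot)$ increases continuously from $0$ to $1$. Then
$$N(y,t)=(y,U(y,t)) \tag{3}$$
pushes $dy\,d_tU$ to $\lambda$. In the smooth case, $N^{-1}$ is the Moser flow of the flux $u=(t-U)\partial_t$, whose model density is $1-\operatorname{div}u=\partial_tU$. For a rough measure, the conditional distribution function $U$ has no regularity in $y$. Our main tool supplies this regularity after a shear and a bounded reweighting.

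**Theorem 1.** *Let $\sigma$ be admissible. There exist*

- *a shear $S(y,t)=(y+\gamma(t),t)$, where $\gamma:[0,1]\to\mathbb R^{n-1}$ vanishes at both endpoints and $\max_l|\gamma_l(t)-\gamma_l(t')|^{h_l}\lessapprox\rho$ whenever $|t-t'|^h\le\rho$;*
- *a weight $w:\mathcal C\to[\frac12,2]$ with modulus of continuity $C\ell(\rho)^{-2}$;*
- *an almost Lipschitz function $V:(\mathcal C,d)\to\mathbb R$, nondecreasing in $t$, with $V(y,0)=0$,*

*such that*
$$dy\,d_tV=w\cdot S_*\sigma . \tag{4}$$
*One can also require either of the following.*

*(a) $\sup|\gamma|$ is smaller than a prescribed posit\text{}ive number.*

*(b) If $\sigma$ is a probability measure, then $V(y,1)\ge c>0$. If in addition $\sigma$ has a floor, or if $h<1$ and $\sigma$ is thick, then $V(y,I)\ge c'|I|^q$ for all $y,I$ and some $c',q>0$.*

*Apart from $c'$ and $q$, the constants depend only on $n$, the exponents, the admissibility constants and the number in (a).*

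The proof is in Supplement A.

**Corollary 1.** *For an admissible probability measure $\sigma$, there is a map $\Psi:\mathcal C\to\mathcal C$ that fixes the boundary pointwise, is almost Lipschitz from $d$ to $\max(d_Y,|t-t'|)$, and makes $\Psi_*\sigma$ comparable to volume. If $\sigma$ has a floor, or if $h<1$ and $\sigma$ is thick, then $\Psi$ is a bi-Hölder homeomorphism.*

*Proof.* Use (b), and put $U=V/V(y,1)$ and $\Psi=N\circ S$. By (4), $N$ pushes $\frac{w}{V(y,1)}S_*\sigma$ to $\lambda$, and this weight is bounded above and below. In the last case,
$$c''|t-t'|^q\le|U(y,t)-U(y',t')|+|U(y',t')-U(y,t')|, \tag{5}$$
so $N^{-1}$ exists and is Hölder. ∎

When $\sigma$ is comparable to volume, the density that remains is Dini continuous. A classical construction then finishes the normalization (Supplement B).

**Corollary 2.** *Every probability measure on $\mathcal C$ comparable to volume is pushed to $\lambda$ by a homeomorphism that fixes the boundary pointwise. The map and its inverse are almost Lipschitz in the Euclidean metric, with constants depending only on $n$ and the density bounds.*

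### 3.2 Spreading mass one coordinate at a time

Fix $H\in(0,1)$. On $\mathbb T^n$ consider the metrics
$$d_i(x,x')=\max\Big(\max_{l\le i}|x_l-x_l'|,\ \max_{l>i}|x_l-x_l'|^H\Big),\qquad 0\le i\le n.$$
A chain of almost Lipschitz maps from $d_0$ to $d_1$, from $d_1$ to $d_2$, and so on, has Euclidean modulus $r^H$ up to logarithms. The exponent $H$ is thus paid once for the whole chain. Call a measure *$s$-small for $d_i$* if every $\rho$-box of that metric has mass $\lessapprox\rho^s$.

**Lemma 1.** *Let $1\le i\le n$. Let $\mu^1,\dots,\mu^m$ be measures such that $\mu^k$ is $s_k$-small for $d_{i-1}$, where $0<s_k<i+(n-i)/H$. There is a bi-Hölder homeomorphism $\Psi$ of $\mathbb T^n$, almost Lipschitz from $d_{i-1}$ to $d_i$, such that each $\Psi_*\mu^k$ is $s_k$-small for $d_i$. It preserves thickness.*

*With $t=x_i$, it has the form $N\circ S$. Both factors can be taken arbitrarily close to the identity in the uniform norm. Moreover $U(y,I)\ge|I|/2$, and $N$ has a Jacobian in $L^q$ for some $q>1$.*

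The proof, in Supplement B, applies Theorem 1 to a weighted sum of smoothings of the $\mu^k$.

**Theorem 2.** *Let $n\ge2$, and let $\mu$ be a probability measure on $\mathbb T^n$ satisfying (1) with $0<a\le n$. There is a map $\Psi:\mathbb T^n\to\mathbb T^n$ with $\Psi_*\mu=\lambda$ and*
$$\operatorname{dist}(\Psi x,\Psi x')\le C\,r^{a/n}\log^A(e/r)\qquad\text{whenever }\operatorname{dist}(x,x')\le r\le1,$$
*where $C$ and $A$ depend only on $n,a,C_0$. If $\mu$ has a floor, $\Psi$ can be chosen to be a bi-Hölder homeomorphism.*

*Proof.* Suppose $a<n$ and take $H=a/n$. By (1), $\mu$ is $n$-small for $d_0$. For $i<n$ we have $n<i+(n-i)/H$, so Lemma 1 applies successively for $i=1,\dots,n-1$. The resulting measure is $n$-small for $d_{n-1}$, and it is thick if $\mu$ has a floor.

Cut the torus along $x_n=0$. With $t=x_n$, $h=H$ and all $h_l=1$, this measure is admissible, and in particular gives the cut no mass. Apply Corollary 1 and then Corollary 2. Both maps fix the boundary, so they descend to the torus. The full composition is almost Lipschitz from $d_0$ to $d_n$.

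If $a=n$, then $\mu$ is already admissible with all exponents equal to one, and the two corollaries suffice. ∎

## 4 Normalizing maps over general manifolds

Applying the torus construction in overlapping charts would multiply the Hölder exponents. We instead make many passes, each raising the dimension slightly, and arrange that each point is treated inefficiently in at most $n$ of them.

**Lemma 2.** *Let $K$ be a compact subset of an open set $O\subset\mathcal M$ whose closure lies in a coordinate ball. Let $H\in(0,1)$ and $\delta>0$, and let finitely many measures $\mu^k$ of positive dimension be supported in $K$. There is a homeomorphism $\Psi$ of $\mathcal M$, equal to the identity outside $O$, that moves points by at most $\delta$, preserves thickness, and satisfies:*

1. *$\Psi$ and $\Psi^{-1}$ are Hölder with every exponent below $H^{2n}$;*
2. *$\Psi|_K$ is Hölder with every exponent below $H$;*
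3. *$\dim\Psi_*\mu^k\ge\min(n,\dim\mu^k/H)-\delta$ for each $k$.*

**Theorem 3.** *Let $\mathcal M$ be closed and connected, of dimension $n\ge2$. Let $\mu,\nu$ be probability measures on $\mathcal M$, with $\nu$ comparable to volume. For every $0<\alpha<\dim\mu/n$ there is an $\alpha$-Hölder map $\Psi:\mathcal M\to\mathcal M$ with $\Psi_*\mu=\nu$. If $\mu$ has a floor, or more generally is thick, $\Psi$ can be chosen to be a homeomorphism with Hölder inverse. For $\alpha>\dim\mu/n$, no $\alpha$-Hölder map pushes $\mu$ to $\nu$.*

Both results are proved in Supplement B. Some lower bound on $\mu$ is needed for invertibility, even when the Oxtoby–Ulam theorem applies.

**Proposition 1.** *There is a probability measure on $\mathbb T^2$ with bounded density and full support that no Hölder homeomorphism pushes to $\lambda$.*

*Proof.* Choose disjoint closed discs $K_i$, $i\ge2$, with radii at most $2^{-i}$ and dense union. Let $\mu$ be uniform on their union. If $\Psi$ were such a homeomorphism, the sets $\Psi(K_i)$ would cover almost every point, and their diameters would be summable.

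The complement of $\bigcup_{i\le k}\Psi(K_i)$ is open and contains a noncontractible loop. It therefore meets every fiber of one of the two coordinate projections in positive length. By Fubini's theorem, almost every such fiber meets some $\Psi(K_i)$ with $i>k$. Hence $\sum_{i>k}\operatorname{diam}\Psi(K_i)\ge\frac12$ for every $k$, a contradiction. ∎

## 5 Examples

**Data on submanifolds.** Let $\mu$ be a mixture, with positive weights, of the uniform distributions on $\mathcal M$ and on a compact smooth submanifold of dimension $k\ge1$. Then $\dim\mu=k$, so the supremal exponent of a normalizing homeomorphism is $k/n$. For a curve on a sphere or any other closed connected surface, it is $1/2$.

**Unbounded densities.** An $L^p$ density with $p>1$ satisfies (1) with $a=n(1-1/p)$. If it has a floor, a homeomorphism normalizes it with any prescribed exponent below $1-1/p$.

**Comparison with standard maps.** On $\mathbb T^2$ take $\mu=dy\otimes\frac12(dt+\delta_0)$. A map that preserves $y$ sends the circle $t=0$ into a graph, which is a null set, so it cannot normalize $\mu$. The optimal coupling to $\lambda$ for quadratic cost preserves $y$, and so does the triangular coupling that treats $y$ first. Neither is a map from data to prior. Theorem 2 gives a homeomorphism with modulus $Cr^{1/2}\log^A(e/r)$.

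## 6 Related Work

Earlier work on the regularity of normalizing maps can be divided into invertible and non-invertible constructions.

For invertible maps, Moser (1965) and Dacorogna and Moser (1990) treat smooth and Hölder densities. For densities comparable to volume, Rivière and Ye (1996) obtain some Hölder exponent, and every exponent below one if the density is continuous. Burago and Kleiner (1998) and McMullen (1998) show that bi-Lipschitz solutions need not exist, and Dymond and Kaluža (2019) exclude a small power of a logarithm as well. Hölder estimates for optimal transport between such densities go back to Caffarelli (1992); see OpenAI (2026) for manifolds satisfying the weak MTW condition. De Masi and Marchese (2026) study a different problem for singular measures, prescribing the pointwise Jacobian on a set of large measure. We know of no published determination of the optimal exponent for homeomorphisms that normalize singular measures.

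Without injectivity, the ratio $a/n$ is familiar. It governs when a Gaussian random field sends a measure to an absolutely continuous one (Geman and Horowitz, 1980; Kahane, 1985), and it appears for Hölder surjections onto cubes (Keleti et al., 2014). The main content of Theorems 2 and 3 is that homeomorphisms reach the same threshold. In machine learning, Cornish et al. (2020) and Verine et al. (2021) derive lower bounds for bi-Lipschitz flows, and (2) is a version of the latter's dense-ball argument. Iske and Schönlieb (2026) prove approximation results with nonuniform Lipschitz constants.

Several ingredients come from elsewhere. Averaging along an irregular curve is the mechanism of regularization by noise (Davie, 2007; Catellier and Gubinelli, 2016). Contracting a set along coordinate directions is used in the planar theory of Lipschitz maps onto squares (Matoušek, 1997). The covers that miss each point only boundedly often are those of Ostrand (1965).

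## 7 Discussion and limitations

For distributions with a floor and positive Frostman dimension, on closed connected manifolds of dimension at least two, that dimension determines the supremal Hölder exponent of an invertible normalizing map. The shape of the set on which the data concentrate and the topology of the manifold play no further role.

Sharpness concerns the direction from data to prior. We prove that the generator is Hölder, but we do not determine its best exponent. On a general manifold our map depends on $\alpha$, and the endpoint is not claimed. The constants are not controlled as $n$ grows. Finally, these are existence results for homeomorphisms, and they do not show that training a network finds such maps.

# Supplementary Material

## A Proof of Theorem 1

**Notation.** Set
$$\rho_j=12^{-j},\qquad s_{l,j}=\rho_j^{1/h_l},\qquad \|z\|_j=\sum_l|z_l|/s_{l,j}.$$
Let $\varphi_j$ be the probability density $\prod_l(\pi s_{l,j})^{-1}\operatorname{sech}(z_l/s_{l,j})$, periodized to $Y$. Then
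$$\varphi_j\le C\rho_j^{-D},\qquad\varphi_j(y+z)\le e^{\|z\|_j}\varphi_j(y). \tag{6}$$
Let $c_0=\min\varphi_0>0$. Put $\eta_j=\eta_0(j+1)^{-3}$, with $\eta_0$ chosen so that $\sum_j\eta_j\le\min(1/100,c_0/2)$. Fix a starting index $j_0$, which will be large for (a) and zero for (b).

Given a curve $\gamma$, the smoothed mass of a leaf segment is
$$\sigma_j(y,I)=\int_{Y\times I}\varphi_j(y-y'-\gamma(t))\,d\sigma(y',t).$$
Steps 1–3 find a curve such that, for all $j\ge j_0$, all $y$, all intervals $I$, and both choices of $\{k,k'\}=\{j,j+1\}$,
$$\sigma_k(y,I)\le e^{\eta_j/4}\sigma_{k'}(y,I)+\eta_j\rho_j/100 . \tag{7}$$

**Step 1: the random curve.** We will choose large constants $M$, $R$ and $p$, in that order. Put
$$M_j=M/\eta_j,\qquad R_j=R(j+1),\qquad 1/\tau_j=\big\lceil((j+2)^p/\rho_j)^{1/h}\big\rceil .$$
Let $\gamma=\sum_{j\ge j_0}\gamma^{(j)}$, where $\gamma^{(j)}$ interpolates linearly between values $Z_{j,i}$ at the nodes $i\tau_j$. The two endpoint values are zero. At the other nodes, the $l$-th coordinate of $Z_{j,i}$ is $M_js_{l,j}\xi$, where $\xi$ has density $\pi^{-1}\operatorname{sech}$ conditioned on $|\xi|\le R_j$. All these variables are independent.

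Until $p$ is fixed, constants do not depend on it. For $i\le j$, the assumption $h\le h_l$ gives $\tau_j/\tau_i\le2s_{l,j}/s_{l,i}$. On an interval of length $\tau_j$, the oscillation of $\gamma_l$ is therefore at most
$$2\sum_iR_iM_is_{l,i}\min(1,\tau_j/\tau_i)\le P_js_{l,j},\qquad P_j=C(j+1)^5. \tag{8}$$
Also $\sup|\gamma_l|\le\sum_{j\ge j_0}R_jM_j\rho_j$, which gives (a) when $j_0$ is large.

**Step 2: short intervals carry little mass.** Let $|I|\le\tau_j$ and $k\in\{j,j+1\}$. Define
$$\varphi^*(y')=\sup_{t\in I}\varphi_k(y-y'-\gamma(t)).$$
By (8) and the product form of the kernel, $\int_Y\varphi^*\le CP_j^{n-1}$.

Put $\rho'=\tau_j^h$, so that $\rho'\le\rho_{j+1}$ if $p\ge4$. Tile $Y$ by rectangles with sides between $\frac12\rho'^{1/h_l}$ and $\rho'^{1/h_l}$. By (6), $\varphi^*$ varies on each rectangle by a factor of at most $e^{n-1}$. Admissibility, with logarithmic exponent $A$, then gives
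$$\sigma_k(y,I)\le CP_j^{n-1}\rho'\ell(\rho')^A\le B_j:=Cp^A(j+2)^{C-p}\rho_j . \tag{9}$$
This holds for every outcome of the random variables.

**Step 3: concentration.** Fix $j$, and put $\zeta=\eta_j/100$ and $x=\eta_j\rho_j/2000$. For $0<i<1/\tau_j$, let $I_i$ be the interval of length $\tau_j$ centered at $i\tau_j$. Fix $y$, a block of consecutive indices and a parity. Let $\Sigma_k$ be the sum of $\sigma_k(y,I_i)$ over the indices of that parity in the block.

Condition on all variables except the $Z_{j,i}$ of that parity. The summands of $\Sigma_k$ are then independent and lie in $[0,B_j]$. Let $E_k$ be the conditional mean of $\Sigma_k$.

On $I_i$, the vector $Z_{j,i}$ enters $\gamma(t)$ with a coefficient $\theta\in[\frac12,1]$. Ignore the truncation at $R_j$ for a moment. The periodized density $\psi$ of $\theta Z_{j,i}$ then satisfies
$$|\log\psi(v-z)-\log\psi(v)|\le2\|z\|_j/M_j .$$
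The kernels have exponential tails, so $\varphi_k*\psi=e^{O(1/M_j)}\psi$ for both $k=j$ and $k=j+1$. Choose $M$ so that these two convolutions agree up to a factor $e^\zeta$.

Truncation changes each mean by at most $Ce^{-R_j}\rho_{j+1}^{-D}\sigma(\mathcal C)$. Choose $R$ so that this is at most $x$ for all $j$. Then
$$E_k\le e^\zeta(E_{k'}+x)+x .$$

For $X\in[0,B_j]$, convexity gives $\mathbb Ee^{\pm\zeta X/B_j}\le\exp((\pm\zeta+\zeta^2)\mathbb EX/B_j)$. Markov's inequality yields
$$\mathbb P\big(|\Sigma_k-E_k|>\zeta E_k+x\big)\le2e^{-\zeta x/B_j}.$$
Take a union bound over both values of $k$, both parities, all blocks, and all $y$ in a $\zeta$-net for $\|\cdot\|_{j+1}$. There are at most $e^{Cp(j+2)}$ choices. By (9), the failure probability over all scales is at most
$$2\sum_{j\ge0}\exp\big(Cp(j+2)-cp^{-A}(j+2)^{p-C}\big).$$
Fix $p$ so large that this is below $1/4$ and that $B_j\le x$ for all $j$.

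Outside the failure event, $\Sigma_k\le e^{4\zeta}\Sigma_{k'}+5x$. Add the two parities. An arbitrary interval consists of a block and at most two pieces controlled by (9). Passing from the net to an arbitrary $y$ by (6), we obtain
$$\sigma_k(y,I)\le e^{6\zeta}\sigma_{k'}(y,I)+13x,$$
which implies (7). Since the failure probability is below $1/4$, one curve can satisfy (7) for two measures with the same admissibility constants.

**Step 4: feedback.** Let $\bar\sigma$ be the $t$-marginal of $\sigma$. Admissibility gives $\bar\sigma(I)\lessapprox\rho$ when $|I|^h\le\rho$, so $\bar\sigma$ has no atoms. Disintegration gives $\sigma_j(y,dt)=f_j(y,t)\bar\sigma(dt)$. Here $f_j$ is positive and smooth in $y$, with $f_j\le C\rho_j^{-D}$ and $|\partial_l\log f_j|\le1/s_{l,j}$.

Start from $w_{j_0}=1$ and $V_{j_0}=\int_0^tf_{j_0}\,d\bar\sigma$. Define
$$V_{j+1}=\rho_j\log\Big(1+\frac1{\rho_j}\int_0^te^{V_j/\rho_j}w_jf_{j+1}\,d\bar\sigma\Big),\qquad F_j=V_{j+1}-V_j,\qquad w_{j+1}=w_je^{-F_j/\rho_j}. \tag{10}$$
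The chain rule for continuous functions of bounded variation gives $d_tV_j=w_jf_j\,d\bar\sigma$ for every $j$. Thus the weight decreases when $V_{j+1}$ runs ahead of $V_j$, and increases when it falls behind.

We claim that
$$|F_j|\le\eta_j\rho_j . \tag{11}$$
Assume this for all $i<j$, and fix $y$. Then $\frac12\le w_j\le2$, and for $i<j$ both $V_i$ and $V_{i+1}$ are within $2\eta_i\rho_i$ of $V_j$. On any interval $I$,
$$\operatorname{Var}_I\log w_j\le\sum_{i<j}\frac{V_i(I)+V_{i+1}(I)}{\rho_i}\le\sum_{i<j}\Big(\frac{2V_j(I)}{\rho_i}+8\eta_i\Big)\le\frac{V_j(I)}{\rho_j}+1 .$$

Apply (7) to each component of $\{t\in I:w_j>s\}$ and integrate over $s\in(0,2)$. By the Banach indicatrix formula, the integral of the number of components is at most $2+\operatorname{Var}_Iw_j\le4+2V_j(I)/\rho_j$. Write $dW=w_jf_{j+1}\,d\bar\sigma$. After absorbing the term $\eta_jV_j(I)/50$, we get
$$W(I)\le e^{\eta_j/2}V_j(I)+\frac{\eta_j\rho_j}{20},\qquad V_j(I)\le e^{\eta_j/2}W(I)+\frac{\eta_j\rho_j}{20}.$$

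Now $F_j(0)=0$ and $dF_j=e^{-F_j/\rho_j}dW-dV_j$. If $F_j$ exceeded $\eta_j\rho_j$, it would increase by $\eta_j\rho_j/2$ over an interval $I$ on which $F_j\ge\eta_j\rho_j/2$. Its increment over such an interval is at most $e^{-\eta_j/2}W(I)-V_j(I)\le\eta_j\rho_j/20$, a contradiction. The second inequality gives the lower bound in the same way. This proves (11).

Consequently $V_j\to V$ and $w_j\to w$ uniformly, with $\frac12\le w\le2$. Passing to weak limits in $dy\,d_tV_j=w_j\cdot(\varphi_j*S_*\sigma)$ proves (4).

**Step 5: derivatives across leaves.** Fix $l$. Write a prime for $\partial/\partial y_l$, and put
$$s_j=s_{l,j},\qquad L_j=\sup|(\log w_j)'|,\qquad G=L_j+1/s_{j+1}.$$
For fixed $t$, let $v(s)=(V_j(t)-V_j(s))/\rho_j$. Equation (10) reads
$$e^{F_j(t)/\rho_j}=e^{-v(0)}+\frac1{\rho_j}\int_0^te^{-v(s)}\,dW(s).$$
The logarithmic derivatives of $w_jf_j$ and $w_jf_{j+1}$ are bounded by $G$. In particular $|v'|\le Gv$. Differentiation gives
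$$e^{F_j/\rho_j}\frac{|F_j'|}{\rho_j}\le G\Big(v(0)e^{-v(0)}+\frac1{\rho_j}\int_0^t(1+v)e^{-v}\,dW\Big).$$

We have $(1+v)e^{-v}\le2e^{-v/2}$. By (11),
$$dW\le e^{\eta_j}dV_{j+1},\qquad v(s)\ge\frac{V_{j+1}(t)-V_{j+1}(s)}{\rho_j}-2\eta_j .$$
The integral term in parentheses is thus at most $4e^{2\eta_j}$, and $|F_j'|\le5G\rho_j$.

It follows that $L_{j+1}\le6L_j+5/s_{j+1}$. Since $L_{j_0}=0$ and $s_j\ge12s_{j+1}$, induction gives $L_j\le10/s_j$. Hence $|F_j'|\le C\rho_j/s_j$. If $d_Y(y,y')\le\rho\le\rho_j$, then
$$|F_j(y,t)-F_j(y',t)|\le C\rho_j\sum_l(\rho/\rho_j)^{1/h_l}\le C\rho . \tag{12}$$

**Step 6: moduli of continuity.** Sum (12) over the $O(\ell(\rho))$ indices with $\rho_j\ge\rho$, and use (11) for the others. Since $V_{j_0}$ is Lipschitz in $y$, the function $V$ has modulus $C\rho\,\ell(\rho)$ in $y$.

For small $\rho$, take the largest $j$ with $\tau_j^h\ge\rho$. Then $j\le\ell(\rho)$ and $\rho_j\lessapprox\rho$. Equation (8) gives the stated modulus of $\gamma$. If $|I|^h\le\rho$, then (9) and (11) give
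$$V(y,I)\le2B_j+4\eta_j\rho_j\lessapprox\rho.$$
So $V$ is almost Lipschitz.

In the series $\log w=-\sum_jF_j/\rho_j$, the terms with $j\ge J$ contribute at most $C(J+1)^{-2}$. For $j\le J$ and $|I|^h\le\rho$,
$$V_j(y,I)\le C\rho_J^{-D}\bar\sigma(I)\le C\rho_J^{-D}\rho^{1/2}.$$
With (11) and (12), this bounds the oscillation of the remaining sum at distance $\rho$ by $C\rho_J^{-D-1}\rho^{1/2}$. Taking $J=\lfloor c\,\ell(\rho)\rfloor$ with $c$ small gives the modulus $C\ell(\rho)^{-2}$ for $w$.

**Step 7: proof of (b).** Take $j_0=0$. For a probability measure,
$$V(y,1)\ge c_0-\sum_j\eta_j\rho_j\ge c_0/2.$$

Under either additional hypothesis, $\sigma\ge g\lambda$ with $\int_Qg^{-\kappa}\le C\rho^{D+1}$ for all $\rho$-boxes and some $\kappa>0$. If there is a floor, take $g$ constant. If $h<1$ and $g^{-\kappa_0}\in L^1$, take $\kappa=\kappa_0/m$ with $m$ large and use
$$\int_Qg^{-\kappa}\le C\rho^{(D+1/h)(1-1/m)}.$$

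A small multiple $\sigma'$ of $g^{-\kappa}\lambda$ satisfies the same admissibility bound as $\sigma$. Choose $\gamma$ so that (7) holds for both measures. Iterating (7) bounds $\sigma'_j(y,[0,1])$ uniformly in $j$ and $y$.

Apply Hölder's inequality to the measure $\varphi_j(y-y'-\gamma(t))\,dy'\,dt$ on $Y\times I$, whose mass is $|I|$. This gives
$$|I|\le C\,\sigma_j(y,I)^{\kappa/(1+\kappa)}\,\sigma_j'(y,I)^{1/(1+\kappa)} .$$
Since $V_j(y,I)\ge\sigma_j(y,I)/2$, we conclude that $V(y,I)\ge c'|I|^{1+1/\kappa}$. ∎

## B Other proofs

**Proof of Corollary 2.** Apply Corollary 1 with all exponents equal to one. Equation (4) and continuity give $V(y,I)\ge c|I|$ for every $y$. By (5) with $q=1$, the inverse map is almost Lipschitz. The new density $g=(V(y,1)/w)\circ N^{-1}$ is therefore bounded above and below and has modulus $C\ell(r)^{-2}$.

We use a lemma of Rivière and Ye (1996), in the form given by Aliste-Prieto et al. (2013, Lemma 5.2). If $|b|\le b_0<1$, there is a homeomorphism $\phi$ of the unit cube, fixing its boundary pointwise, whose Jacobian is $1+b$ on one half and $1-b$ on the other. Both $\phi-\mathrm{id}$ and $\phi^{-1}-\mathrm{id}$ have Lipschitz constant at most $C(n,b_0)|b|$.

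Cut $\mathcal C$ open into a cube and bisect it repeatedly, cycling through the coordinates. Let $g_k$ be the average of $g$ over the cells of generation $k$. The lemma, applied in every cell, gives a map $\phi_k$ that pushes $g_{k+1}$ to $g_k$ and has bi-Lipschitz constant at most $1+C(k+1)^{-2}$. It moves points by at most the diameter of a cell. So $\phi_0\circ\dots\circ\phi_k$ converges uniformly to a bi-Lipschitz homeomorphism, which fixes the boundary and pushes $g$ to $g_0=1$. ∎

**Proof of Lemma 1.** Take $t=x_i$ and let $y$ denote the other coordinates. Then $h=H$ and $D+1=i+(n-i)/H$. Consider one measure $\mu$ with exponent $s<D+1$. For dyadic $\rho\le1$, define the density
$$\sigma^{\rho}(x)=\rho^{1-s-1/H}\mu(B(x,\rho)),$$
with balls taken in $d_{i-1}$. These balls have volume comparable to $\rho^{D+1/H}$, so
$$\|\sigma^\rho\|_\infty\lessapprox\rho^{1-1/H},\qquad\|\sigma^\rho\|_1\le C\rho^{D+1-s}. \tag{13}$$
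Let $\sigma$ be the sum of these densities over all dyadic $\rho$ and all the given measures. Interpolation in (13) shows that $\sigma\in L^q$ for some $q>1$.

Let $Q$ be an $R$-box. Each of the $O(\ell(R))$ terms with $\rho\ge R$ gives $Q$ mass at most $CR^{D+1}\ell(R)^A$, by (13). By Fubini's theorem, a term with $\rho<R$ gives it mass at most $C\rho^{D+1-s}R^s\ell(R)^A$. Summing shows that $\sigma$ is admissible.

Apply Theorem 1(a). For small $\delta>0$, put
$$U(y,t)=\frac{t+\delta V(y,t)}{1+\delta V(y,1)},\qquad\Psi=N\circ S .$$
Both factors descend to the torus and are as close to the identity as we wish. We have $U(y,I)\ge|I|/2$, so $\Psi$ is bi-Hölder by (5). It is almost Lipschitz from $d_{i-1}$ to $d_i$. The shear preserves volume, and by (4) the Jacobian of $N$ is
$$\frac{1+\delta w\,\sigma\circ S^{-1}}{1+\delta V(y,1)}\in L^q.$$
Thus $\Psi$ preserves thickness.

It remains to estimate $\Psi_*\mu(K\times J)$, where $\rho$ is dyadic, $K\subset Y$ is a horizontal $\rho$-box, and $J\subset[0,1]$ has length at most $\rho$. Fix $y_0\in K$. Since $U$ is monotone and almost Lipschitz,
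$$N^{-1}(K\times J)\subset K\times I$$
for an interval $I$ with $U(y_0,I)\lessapprox\rho$. Hence $V(y_0,I)\lessapprox\rho$.

Let $E=S^{-1}(K\times I)$, and let $E^+$ be its $\rho$-neighborhood. Fubini's theorem gives
$$\sigma(E^+)\ge\sigma^\rho(E^+)\ge c\rho^{D+1-s}\mu(E).$$
On the other hand, $S(E^+)\subset K^+\times I^+$. Here $K^+$ is a $d_Y$-ball about $y_0$ of radius $\lessapprox\rho$, and $I^+$ is the union of $I$ with a bounded number of intervals of length at most $\rho^{1/H}$. By (4) and the modulus of $V$,
$$\sigma(E^+)\le2\int_{K^+}V(y,I^+)\,dy\lessapprox\rho^{D+1}.$$
Therefore $\Psi_*\mu(K\times J)\le\mu(E)\lessapprox\rho^s$. ∎

**Proof of Lemma 2.** Identify a coordinate ball containing $\bar O$ with a ball in $\mathbb T^n$. Choose $s_k>0$ strictly below, and within $\delta$ of, $\min(n,\dim\mu^k/H)$. Then $\mu^k$ is $s_k$-small for $d_0$. Since $s_k<n$, Lemma 1 applies for all $i=1,\dots,n$. The composition is Hölder with every exponent below $H$, and the image of $\mu^k$ has dimension at least $s_k$.

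Let $0\le\chi\le1$ be smooth, supported in $O$, and equal to one near $K$. Replace each of the $2n$ factors $G$, of type $S$ or $N$, by
$$x\mapsto x+\chi(x)(G(x)-x).$$
If the factors were chosen close enough to the identity, the composition is unchanged on $K$ and moves points by at most $\delta$. The modified factors then have the following properties.

- A modified shear preserves $t$. On each slice it is $y\mapsto y+\chi(y,t)\gamma(t)$, a diffeomorphism with bi-Lipschitz constant at most $2$.
- A modified $N$ preserves $y$. Its difference quotients in $t$ are at least $\frac12-\|\nabla\chi\|_\infty\|U-t\|_\infty\ge\frac14$. Its Jacobian is positive and lies in $L^q$.

Each factor is thus a homeomorphism that preserves thickness. Each is Hölder with every exponent below $H$. So is its inverse, by the argument of (5), because the factor preserves one group of coordinates and contracts the other by at most a constant factor. Composing the $2n$ factors gives assertion 1. ∎

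**Proof of Theorem 3.** The last assertion is (2). For existence, choose $a$ with $n\alpha<a<\dim\mu$.

The torus $\mathbb T^{n-1}$ embeds in $\mathbb R^n$ as a hypersurface. We can therefore cover $\mathcal M$ by the interiors of smoothly embedded copies $\mathcal C_1,\dots,\mathcal C_L$ of $\mathcal C$. Fix $h<1$ with $h^La/n>\alpha$.

*Step 1: raising the dimension above $n-1+h$.* Let $m$ be large, and define $H$ by $H^{m-n}=a/n$. Ostrand's theorem (1965) applies to any compact metric space of covering dimension $n$ and any $m\ge n+1$. It provides $m$ finite families of open sets of arbitrarily small diameter with two properties: members of one family have disjoint closures, and every point is covered by at least $m-n$ families.

Take the members small enough to lie in coordinate balls. By compactness there is $r_0>0$ such that every ball of radius $3r_0$ lies in a member of each of at least $m-n$ families. Split $\mu$ into finitely many nonzero measures, each supported in a ball of radius $r_0$. Each piece has dimension greater than $a$.

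Make one pass for each family. In that pass, apply Lemma 2 to the closure $K$ of every member, using disjoint neighborhoods $O$ and the current images of the pieces that are supported in $K$. Take $\delta<r_0/m$. Let $\Theta$ be the composition of the $m$ passes. It is bi-Hölder and preserves thickness.

Throughout the passes, a ball of radius $r_0$ stays inside the concentric ball of radius $2r_0$. Assertion 2 of Lemma 2 applies to it in all but at most $n$ passes, and assertion 1 applies in the rest. Hence $\Theta$ is Hölder with every exponent below $H^{m+2n^2}$.

Likewise, in at least $m-n$ passes the dimension $x$ of a piece becomes at least $\min(n,x/H)-\delta$. In each remaining pass it is multiplied by at least $H^{2n}$. Since $\min(n,cx/H)\ge c\min(n,x/H)$ for $c\le1$, these losses can be collected at the end. Thus
$$\dim\Theta_*\mu\ge H^{2n^2}\min\big(n,aH^{-(m-n)}\big)-O_m(\delta)=nH^{2n^2}-O_m(\delta).$$
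As $m\to\infty$, we have $H\to1$ and $H^{m+2n^2}\to a/n$. Fix $m$, and then $\delta$, so that
$$H^{m+2n^2}h^L>\alpha,\qquad\dim\Theta_*\mu>n-1+h. \tag{14}$$

*Step 2: making the measure comparable to volume.* In each cylinder use the exponents $h_l=1$ and $h$. A $\rho$-box is covered by $C(\rho/r)^{n-1}$ cubes of side $r=\rho^{1/h}$. By (14), its mass is at most $C\rho^{n-1}r^h=C\rho^n$. The restriction of the measure to the cylinder is therefore admissible.

Order the cylinders so that the first has positive mass and the interior of each later one meets the interior of an earlier one. Apply Corollary 1 successively to the normalized restrictions, extending each map by the identity.

Each map makes the measure comparable to volume in its cylinder and leaves it unchanged elsewhere. The growth bound and thickness therefore persist, and the next cylinder has positive mass. Each map is Hölder with every exponent below $h$, and is a bi-Hölder homeomorphism in the thick case. After $L$ steps, the measure has a density $f$ bounded above and away from zero.

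*Step 3: exact normalization.* We use Moser's localization, identifying $\nu$ with its density. A partition of unity, followed by transfers of mass through the overlaps of the cylinders, gives $\nu-f=g_1+\dots+g_L$. Here $g_k$ is bounded, supported in $\mathcal C_k$, and has integral zero. For a large integer $T$, the densities
$$f+\frac iT(\nu-f)+\frac1T(g_1+\dots+g_k),\qquad0\le i<T,\quad0\le k\le L,$$
are all bounded away from zero. They form a finite chain from $f$ to $\nu$.

Consecutive densities agree outside one cylinder and have equal mass inside it. Apply Corollary 2 to both normalized restrictions, and compose the first map with the inverse of the second. The whole chain is thereby realized by a homeomorphism that is almost Lipschitz, as is its inverse.

By (14), the composition of the three steps is $\alpha$-Hölder. It pushes $\mu$ to $\nu$, and it is a bi-Hölder homeomorphism when $\mu$ is thick. ∎
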